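# State Snapshots or Moment Snapshots: A Sharp Trade-off for Stochastic Reduced Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order models are studied for linear parabolic stochastic differential equations with finitely many additive noise sources. The drift is self-adjoint, the control and the initial state vanish, and the noise coefficients obey a two-sided power law. The smallest dimension that achieves a prescribed mean-square error and a prescribed covariance error of the full state on a time interval is determined to leading order, including its constant. No subspace is asymptotically optimal for both errors. The two snapshot bases of Freitag, Nicolaus and Redmann are then located on the resulting trade-off curve, for fully resolved snapshots and at least $r^3$ sample paths, where $r$ is the reduced dimension. The state snapshot basis lies at one end and has a suboptimal covariance rate. The moment snapshot basis moves to the other end as the number of samples grows. For their uncontrolled one-dimensional heat equation, with enough samples, the state snapshot basis needs asymptotically $16/7$ times as many vectors for the same covariance error.

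## 1 Introduction

Spatial discretisations of stochastic partial differential equations lead to large systems that are expensive to sample. Model order reduction replaces such a full order model (FOM) by a small surrogate. In this paper, the FOM is the stochastic differential equation (SDE)

$$\mathrm dX(t)=AX(t)\,\mathrm dt+M\,\mathrm dW(t),\qquad X(0)=0,\quad t\in[0,T],\tag{1}$$

with a $d$-dimensional standard Wiener process $W$. A reduced order model (ROM) of dimension $r$ has the form

$$\mathrm d\hat X_r(t)=\hat A_r\hat X_r(t)\,\mathrm dt+\hat M_r\,\mathrm d\hat W(t),\qquad \hat X_r(0)=0,\qquad Y(t)=V_r\hat X_r(t),\tag{2}$$

where the columns of $V_r$ are an orthonormal basis of a subspace $\mathcal V_r$. Intrusive methods such as the proper orthogonal decomposition (POD) [2] obtain the coefficients by projection, while operator inference (OpInf) [3] fits them to data.

Freitag, Nicolaus and Redmann [1] extended OpInf to controlled bilinear SDEs, of which (1) is the uncontrolled case. Their ROM approximates the FOM in distribution. They propose two choices of $V_r$. One consists of the leading left singular vectors of the *state snapshot matrix* $\mathbb X$, which collects $L$ sample paths. The other uses the *moment snapshot matrix* $F^L$, which collects empirical means and covariances. They prove that the range of $F^L$ is contained in that of $\mathbb X$ [1, Theorem 2] and conclude that state snapshots are adequate for the moments as well. This inclusion does not compare the subspaces after truncation. It also leaves open how much is gained by asking only for approximation in distribution. For spectral Galerkin methods, the weak rate is essentially twice the strong rate [4].

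Earlier results on related decay rates mostly concern a single operator. Widom [5] found root-exponential eigenvalue asymptotics, with their constant, for a class of Hankel matrices. The optimal mean-square rate below is a version of his law. Root-exponential upper bounds for Gramians are due to Grubišić and Kressner [6] and Opmeer [7], and Lazar and Zuazua [8] give upper and lower bounds for the heat equation. Stillfjord [9] treats differential Lyapunov equations, with a subspace that depends on time. A ROM, however, uses one subspace for all times. Behr, Benner and Heiland [10] take such a subspace from the stationary Gramian, and Wang, Banerjee and Boley [11] study common subspaces for finitely many covariance matrices. To our knowledge, neither the optimal covariance rate on a time interval nor its relation to the mean-square rate has been determined.

The goal of this paper is to determine both, and to locate the two bases of [1] relative to them. Section 2 introduces the setting of a self-adjoint drift and noise coefficients with a two-sided power law. It also defines the mean-square error $e_S$ and the covariance error $e_C$. In Section 3, Theorem 1 bounds from below the dimension of every subspace with prescribed errors. In Section 4, Theorem 2 matches this bound by an explicit ROM, and Theorem 3 shows that the optimal pairs of exponents form an arc of an ellipse. The optimal covariance exponent is $\kappa$ times the optimal mean-square exponent, with an explicit $\kappa\in(1,2)$.

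Section 5 treats the two empirical bases, for fully resolved snapshots and $L\ge r^3$. Theorem 4 shows that the state snapshot basis lies at one end of the arc, while the position of the moment snapshot basis is determined by $L$. Section 6 applies this to the uncontrolled 1d heat equation of [1]. Up to $o(\sqrt r)$ in the exponents, the errors in $L^2(0,T)$ are as follows.

| Subspace | $e_S$ | $e_C$ |
|---|---|---|
| state snapshots | $e^{-\frac\pi2\sqrt{3r}}$ | $e^{-\frac\pi2\sqrt{3r}}$ |
| moment snapshots, $L\ge e^{2\pi\sqrt{3r/7}}$ | $e^{-\pi\sqrt{3r/7}}$ | $e^{-2\pi\sqrt{3r/7}}$ |
| best possible, each error separately | $e^{-\frac\pi2\sqrt{3r}}$ | $e^{-2\pi\sqrt{3r/7}}$ |

The proofs borrow several established tools: rational functions with exponentially clustered, tapered nodes [12, 13], families biorthogonal to exponentials [14], conditional small-ball estimates [15] and determinant doubling [16].

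## 2 Strong and weak model order reduction in the parabolic setting

**The full order model.** Let $(\varphi_k)$ be an orthonormal basis of a real Hilbert space $\mathcal H$, and let $A\varphi_k=-\lambda_k\varphi_k$ with $0<\lambda_1\le\lambda_2\le\dots\to\infty$. After rescaling time, $\lambda_1\ge1$. The diffusion coefficient is given by its rows $m_k\in\mathbb R^d$. We write $\nu(I)=\sum_{\lambda_k\in I}m_km_k^T$ and assume the following throughout.

**Assumption A.** There are $\alpha>0$, $q\in(0,1)$ and $c_1,c_2>0$ such that, for all sufficiently large $\lambda$ and all $w\in[\lambda^q,\lambda]$,

$$c_1w\lambda^{-2\alpha}I_d\preceq\nu([\lambda,\lambda+w])\preceq c_2w\lambda^{-2\alpha}I_d .$$

Define $G(t):\mathbb R^d\to\mathcal H$ by $G(t)y=\sum_ke^{-\lambda_kt}(m_k^Ty)\varphi_k$. The solution of (1) and its covariance are

$$X(t)=\int_0^tG(t-s)\,\mathrm dW(s),\qquad C(t)=\int_0^tG(s)G(s)^T\,\mathrm ds .$$

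The operator, Frobenius and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\sigma_k(\cdot)$ is the $k$-th singular value. Constants $c$ may depend on the FOM, on $T$ and on the exponent $p$ below. Put $\alpha_0=\min\{\alpha,\frac12\}$. For $0<t\le T$,

$$\|G(t)\|_F^2\le c\,t^{2\alpha_0-1}(1+|\log t|),\qquad G(t)^TG(t)\succeq c^{-1}t^{2\alpha_0-1}I_d,\qquad \operatorname{tr}C(t)\le c\,t^{\alpha_0}.\tag{3}$$

The upper bounds follow by summing Assumption A over dyadic intervals. The lower bound uses one interval $[\lambda,2\lambda]$, with $\lambda$ of order $1/t$ if $\alpha<\frac12$ and $\lambda$ fixed otherwise. Moreover, $\|G(t)\|_F\le ce^{-t}$ for $t\ge T$.

**Error measures.** Fix $p\in[1,\infty]$. For a square-integrable process $Y$ with covariance $C_Y$, set

$$e_S(Y)=\Big(\int_0^T\mathbb E\|X(t)-Y(t)\|^2\,\mathrm dt\Big)^{1/2},\qquad e_C(Y)=\big\|\,\|C-C_Y\|_F\big\|_{L^p(0,T)} .$$

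For $p=2$, the square of $e_C$ is the unnormalised continuous-time version of the covariance error in [1].

Given a subspace $\mathcal V$, let $P$ be its orthogonal projection and $Q=I-P$. We write $e_S(\mathcal V)=e_S(PX)$ and $e_C(\mathcal V)=e_C(PX)$. The process $PX$ minimises both errors among all $\mathcal V$-valued processes, because $C\mapsto PCP$ is an orthogonal projection for the Frobenius inner product. A lower bound for $\mathcal V$ therefore applies to every ROM on $\mathcal V$, including the POD and OpInf ROMs.

**The dimension function.** Define

$$\gamma=\alpha_0+\frac1p,\qquad\beta=\alpha+\gamma,\qquad\theta=\frac\gamma\alpha,\qquad\mu=\min\{1,\theta\}.$$

For $a,b\ge0$, let

$$x_{a,b}(\tau)=\max\Big\{a-\alpha\tau,\ \frac b2-\alpha\tau,\ b-\beta\tau,\ 0\Big\},\qquad D(a,b)=\frac{2d}{\pi^2}\int_0^\infty x_{a,b}(\tau)\,\mathrm d\tau .$$

It will be shown that $D(a,b)$ is, to leading order, the dimension required for $e_S\le e^{-a}$ and $e_C\le e^{-b}$.

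A pair is called *admissible* if $a\le b\le(1+\mu)a$. Every pair can be made admissible without changing $x_{a,b}$ on $[0,\infty)$, by raising $b$ to $a$ or $a$ to $b/(1+\mu)$. For admissible pairs,

$$D(a,b)=\frac d{\pi^2}\Big(\frac{a^2}\alpha+\frac{(b-a)^2}\gamma\Big).\tag{4}$$

We put $\Lambda=\max\{a,b,3\}$ and write $f\lesssim g$ for $f\le\Lambda^cg$. If such a bound is assumed, the constants in the conclusion may depend on its exponent.

## 3 A lower bound on the dimension of $\mathcal V_r$

The derivative $\dot C=GG^T$ has rank $d$. For this reason, a small covariance error forces the subspace to approximate $G(t)$ itself.

**Proposition 1.** *If $e_S(\mathcal V)\lesssim e^{-a}$ and $e_C(\mathcal V)\lesssim e^{-b}$, then*

$$\|QG(t)\|\lesssim t^{-1/2-\gamma}e^{-b}\quad\text{for }0<t\le T,\tag{5}$$

$$\|QG(t)\|\lesssim t^{-1/2}e^{-\max\{a,b/2\}}\quad\text{for }0<t\le T/2.\tag{6}$$

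*Proof.* The entries of $C(z)$ are $m_k^Tm_l\,(1-e^{-(\lambda_k+\lambda_l)z})/(\lambda_k+\lambda_l)$. Hence $C$ is holomorphic for $\operatorname{Re}z>0$, with $\|C(z)\|_F\le2\|C(\infty)\|_F$. Since $\|QC\|_F\le\|C-PCP\|_F$, Hölder's inequality gives $t^{-1}\int_{t/2}^t\|QC\|_F\lesssim t^{-1/p}e^{-b}$. Lemma 3 of the appendix, with $n=\lceil2\Lambda\rceil$, yields

$$t\,\|QG(t)G(t)^T\|\lesssim t^{-1/p}e^{-b}.$$

Dividing by the smallest singular value of $G(t)$ and using (3) proves (5).

Next, $C(t)$ is increasing, so $\|QC(T/2)Q\|$ is bounded by both $\operatorname{tr}QC(t)$ and $\|QC(t)\|_F$ for $t\ge T/2$. Every unit vector $v\perp\mathcal V$ thus satisfies

$$\int_0^{T/2}|G(s)^Tv|^2\,\mathrm ds\lesssim\min\{e^{-2a},e^{-b}\}.$$

On the disc of Lemma 3, the holomorphic function $G(z)^Tv$ is bounded by $\|G(t/4)\|_F\le ct^{-1/2}$. That lemma and the Cauchy–Schwarz inequality prove (6). ∎

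The next lemma measures the linear independence of the values of $G$. Put $\lambda_0=\Lambda^{5/(1-q)}$.

**Lemma 1.** *Let $\Lambda$ be large and $N\le c\Lambda^2$. Let $t_1,\dots,t_N\in[e^{-\Lambda/\alpha},1/\lambda_0]$ satisfy*

$$p_j:=\prod_{i\ne j}\frac{|t_i-t_j|}{t_i+t_j}\ge e^{-2\Lambda}\quad\text{for all }j.$$

*Then, for all $y_1,\dots,y_N\in\mathbb R^d$,*

$$\max_j\,t_j^{\alpha-1/2}p_j|y_j|\lesssim\Big\|\sum_jG(t_j)y_j\Big\| .$$

*Proof.* Let $f(\lambda)=\sum_jy_je^{-t_j\lambda}$. Let $S$ be the maximum of $\lambda^{1/2-\alpha}|f(\lambda)|$ over $\lambda\ge\lambda_0$, attained at $\lambda_*$.

We first bound the coefficients by $S$. With $n=\lceil\alpha\rceil$, let $h_j$ have the Laplace transform

$$H_j(z)=\frac{t_jz^n}{(z+t_j)^{n+2}}\prod_{i\ne j}\frac{z-t_i}{z+t_i}.$$

Then $H_j(t_i)=0$ for $i\ne j$, and $|H_j(t_j)|=2^{-n-2}p_j/t_j$. By Lemma 5,

$$|h_j(s)|\le c\int_0^\infty e^{-s\rho/(4N)}\frac{t_j\rho^n}{(\rho+t_j)^{n+2}}\,\mathrm d\rho\lesssim(1+t_js)^{-n-1}.$$

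Since $t_j\lambda_0\le1$, it follows that

$$|y_j|e^{-t_j\lambda_0}|H_j(t_j)|=\Big|\int_0^\infty f(\lambda_0+s)h_j(s)\,\mathrm ds\Big|\lesssim S\int_0^\infty\frac{(\lambda_0+s)^{\alpha-1/2}}{(1+t_js)^{n+1}}\,\mathrm ds\le cSt_j^{-\alpha-1/2}.$$

Therefore

$$t_j^{\alpha-1/2}p_j|y_j|\lesssim S.\tag{7}$$

It remains to bound $S$. By (7), for $\operatorname{Re}z\ge\lambda_*/2$,

$$|f(z)|\lesssim e^{2\Lambda}|f(\lambda_*)|\sum_j(t_j\lambda_*)^{1/2-\alpha}e^{-t_j\lambda_*/2}\le e^{c\Lambda}|f(\lambda_*)|,$$

where we used $t_j\lambda_*\ge e^{-\Lambda/\alpha}$. On $[\lambda_*,2\lambda_*]$ we also have $|f|\le c|f(\lambda_*)|$, by maximality. Lemma 3, with a degree of order $\Lambda$, gives $\lambda_*|f'|\le c\Lambda^4|f(\lambda_*)|$ on this interval. Consequently,

$$|f-f(\lambda_*)|\le c\Lambda^{-1}|f(\lambda_*)|\quad\text{on }I=[\lambda_*,\lambda_*+w],\qquad w=\Lambda^{-5}\lambda_* .$$

The choice of $\lambda_0$ ensures $w\ge\lambda_*^q$. Assumption A and the triangle inequality give

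$$\Big\|\sum_jG(t_j)y_j\Big\|\ge\Big(\sum_{\lambda_k\in I}(m_k^Tf(\lambda_k))^2\Big)^{1/2}\ge\big(\sqrt{c_1}-c\Lambda^{-1}\big)\Lambda^{-5/2}S .$$

Together with (7), this proves the lemma. ∎

Combining the two estimates gives the lower bound.

**Theorem 1.** *Let $a,b\ge0$. Every subspace with $e_S(\mathcal V)\lesssim e^{-a}$ and $e_C(\mathcal V)\lesssim e^{-b}$ satisfies*

$$\dim\mathcal V\ge D(a,b)-c\Lambda\log\Lambda .$$

*Proof.* It suffices to consider large $\Lambda$. For a constant $J$ to be chosen, apply Lemma 4 to $x=(x_{a,b}-J\log\Lambda)_+$. Keep only the nodes $\tau_j\ge\log\lambda_0$, and put $t_j=e^{-\tau_j}$. Their number $N$ satisfies

$$dN\ge D(a,b)-c(J+1)\Lambda\log\Lambda .$$

We have $|t_i-t_j|/(t_i+t_j)=\tanh(|\tau_i-\tau_j|/2)$, and discarding nodes only increases $p_j$. Hence $e^{-x(\tau_j)}\lesssim p_j$, and Lemma 1 applies. Since $x(\tau_j)>0$, Proposition 1 gives

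$$\|QG(t_j)\|\lesssim t_j^{\alpha-1/2}e^{-x_{a,b}(\tau_j)}\lesssim\Lambda^{-J}t_j^{\alpha-1/2}p_j .$$

Suppose that $\dim\mathcal V<dN$. Then there are $y_j$, not all zero, such that $v=\sum_jG(t_j)y_j$ is orthogonal to $\mathcal V$. By Lemma 1, $v\ne0$ and

$$\|v\|=\|Qv\|\le\sum_j\|QG(t_j)\|\,|y_j|\lesssim\Lambda^{-J}\|v\| .$$

The implied power of $\Lambda$ does not depend on $J$, so a large $J$ gives a contradiction. ∎

Proposition 1 also shows that a small covariance error implies a certain mean-square accuracy. This is needed in Section 5.

**Lemma 2.** *Let $a=0$. If $e_C(\mathcal V)\lesssim e^{-b}$, then $e_S(\mathcal V)\lesssim e^{-b/(1+\mu)}$.*

*Proof.* We may assume that $b$ is large. We have $e_S(\mathcal V)^2\le c\int_0^T\|QG\|^2$. If $\theta\ge1$, split the integral at $e^{-b/\alpha_0}$ and $T/2$. By (3), (6) and (5), respectively, each part is $\lesssim e^{-b}$.

If $\theta<1$, let $h=e^{-b/\beta}$. By (5), $\int_h^T\|QG\|^2\lesssim h^{2\alpha}=e^{-2b/(1+\theta)}$. Fix an integer $n>\alpha$. For $t\le h$, the operator $G(t)$ differs from $(I-e^{hA})^nG(t)$ by a fixed linear combination of $G(t+h),\dots,G(t+nh)$, whose contribution has just been bounded. Finally,

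$$\int_0^\infty\|(I-e^{hA})^nG(t)\|_F^2\,\mathrm dt\le\sum_k\frac{|m_k|^2}{2\lambda_k}\min\{1,h\lambda_k\}^{2n}\le ch^{2\alpha}.\qquad∎$$

## 4 Construction of an optimal ROM

The projected process $PX$ is in general not Markovian. The lower bound is nevertheless attained by an SDE with constant coefficients.

**Theorem 2.** *For all $a,b\ge0$ there is a ROM (2), driven by $W$, of dimension at most $D(a,b)+c\Lambda\log\Lambda$ with $e_S(Y)\le e^{-a}$ and $e_C(Y)\le e^{-b}$. This remains true if the Frobenius norm in $e_C$ is replaced by the trace norm.*

*Proof.* We may assume that $(a,b)$ is admissible and that $\Lambda=b$ is large. It suffices to prove the error bounds with $\lesssim$, since adding a multiple of $\log\Lambda$ to $a$ and $b$ changes $D$ by $O(\Lambda\log\Lambda)$.

*Step 1: a rational approximation.* Put $\lambda_c=e^{(b-a)/\gamma}$, which lies in $[1,e^{a/\alpha}]$, and

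$$\chi(\rho)=\min\{1,\rho/\lambda_c\},\qquad\psi(\lambda)=\lambda^{\alpha-1/2}\min\{e^{-a},\lambda^{-\alpha}\}.$$

Dyadic summation gives

$$\sum_k|m_k|^2\psi(\lambda_k)^2\le c\sum_{j\ge0}\min\{e^{-2a},4^{-\alpha j}\}\lesssim e^{-2a}.\tag{8}$$

Apply Lemma 4 to $x_{a,b}$. This gives $N=D(a,b)/d+O(\Lambda\log\Lambda)$ nodes. With $z_j=e^{\tau_j}$, the product $B(z)=\prod_j(z-z_j)/(z+z_j)$ satisfies

$$|B(\lambda)|\lesssim e^{-x_{a,b}(\log\lambda)}=\lambda^{1/2}\psi(\lambda)\chi(\lambda)^\gamma,\qquad\lambda\ge1.\tag{9}$$

Since $0<\gamma\le\frac32$, we can choose $n\in\{0,1\}$ with $|\gamma-n|\le\frac12$. For $\lambda\ge1$, let $\varepsilon_\lambda(t)$ have the Laplace transform

$$\hat\varepsilon_\lambda(z)=\frac{B(\lambda)B(z)}{z+\lambda}\Big(\frac{\lambda-\lambda_c}\lambda\cdot\frac z{z+\lambda_c}\Big)^n .$$

Let $z\neq0$ lie in the closed right half-plane or on the rays of Lemma 5, and put $\rho=|z|$. Then $|z/(z+\lambda_c)|\le2\chi(\rho)$ and $|\lambda-\lambda_c|/\lambda\le1/\chi(\lambda)$. Also

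$$\big(\chi(\lambda)/\chi(\rho)\big)^{\gamma-n}\le\max\{\lambda/\rho,\rho/\lambda\}^{1/2}\le\frac{\lambda+\rho}{\sqrt{\lambda\rho}} .$$

With (9), these inequalities give

$$|\hat\varepsilon_\lambda(z)|\lesssim\psi(\lambda)|B(z)|\frac{\lambda^{1/2}\chi(\lambda)^{\gamma-n}\chi(\rho)^n}{\lambda+\rho}\le\psi(\lambda)|B(z)|\frac{\chi(\rho)^\gamma}{\sqrt\rho}.\tag{10}$$

Define $\Delta(t)y=\sum_k\varepsilon_{\lambda_k}(t)(m_k^Ty)\varphi_k$. Lemma 5, (8) and (10) imply

$$\|\Delta(t)\|_F\lesssim e^{-a}\lambda_c^{-\gamma}t^{-1/2-\gamma}=e^{-b}t^{-1/2-\gamma},\qquad t>0.\tag{11}$$

On the imaginary axis, use the second bound in (10) for $\rho\le\lambda_c$ and the first for $\rho\ge\lambda_c$. Plancherel's identity gives

$$\int_0^\infty\varepsilon_\lambda(t)^2\,\mathrm dt\lesssim\psi(\lambda)^2\Big(\frac1{2\gamma}+\frac\lambda{\chi(\lambda)(\lambda+\lambda_c)}\Big)\le c\psi(\lambda)^2 .$$

Hence, by (8),

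$$\int_0^\infty\|\Delta(t)\|_F^2\,\mathrm dt\lesssim e^{-2a}.\tag{12}$$

*Step 2: the ROM.* Let $\Pi(z)=(z+\lambda_c)^n\prod_j(z+z_j)$ and $\tilde\Pi(z)=z^n\prod_j(z-z_j)$. Then

$$\frac1{z+\lambda}-\hat\varepsilon_\lambda(z)=\frac{\Pi(z)-\tilde\Pi(z)\,\Pi(-\lambda)/\tilde\Pi(-\lambda)}{(z+\lambda)\,\Pi(z)},$$

and the numerator vanishes at $z=-\lambda$. Therefore $e^{-\lambda t}-\varepsilon_\lambda(t)$ solves $\Pi(\mathrm d/\mathrm dt)f=0$ for every $\lambda\geq1$.

Choose a real basis $f=(f_1,\dots,f_{N+n})^T$ of this solution space, so that $\dot f=Kf$ for a constant matrix $K$. Since $G-\Delta$ is square integrable and the $f_l$ are linearly independent, $G(t)-\Delta(t)=\sum_lf_l(t)U_l$ with operators $U_l:\mathbb R^d\to\mathcal H$. With $U=[U_1,\dots,U_{N+n}]$, we obtain

$$Y(t):=\int_0^t(G-\Delta)(t-s)\,\mathrm dW(s)=UZ(t),\qquad\mathrm dZ=(K\otimes I_d)Z\,\mathrm dt+(f(0)\otimes I_d)\,\mathrm dW .$$

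The dimension is $r=d(N+n)$. Write $U=V_rS$ with $S\in\mathbb R^{r\times r}$. If $S$ is invertible, then $\hat X_r=SZ$ solves an equation of the form (2). Otherwise, replace $S$ by a nearby invertible matrix, which changes the errors arbitrarily little. By the Itô isometry and (12), $e_S(Y)\lesssim e^{-a}$.

*Step 3: the covariance.* We have

$$C(t)-C_Y(t)=I(t)+I(t)^T-\int_0^t\Delta\Delta^T\,\mathrm ds,\qquad I(t)=\int_0^t\Delta G^T\,\mathrm ds .$$

The term with $\Delta\Delta^T$ has trace norm $\lesssim e^{-2a}\le e^{-b}$.

The entries of $I(\infty)$ are $m_k^Tm_l\,\hat\varepsilon_{\lambda_k}(\lambda_l)$. By (9) and (10), their moduli are $\lesssim|m_k|\psi(\lambda_k)\,|m_l|\psi(\lambda_l)$. Thus (8) gives

$$\|I(\infty)\|_F+|\operatorname{tr}I(\infty)|\lesssim e^{-2a}\le e^{-b}.$$

Let $t_0=e^{-2b/\alpha_0}$. For $t_0\le t\le T$, (3) and (11) give

$$\|I(\infty)-I(t)\|_1\le\int_t^\infty\|\Delta\|_F\|G\|_F\,\mathrm ds\lesssim e^{-b}\Big(1+\int_t^Ts^{-1-1/p}\,\mathrm ds\Big)\lesssim e^{-b}t^{-1/p}.$$

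For $t\le t_0$, (3) and (12) give $\|I(t)\|_1\lesssim(\operatorname{tr}C(t_0))^{1/2}\lesssim e^{-b}$.

Finally, $C-C_Y$ has at most $r$ negative eigenvalues, so

$$\|C(t)-C_Y(t)\|_1\le|\operatorname{tr}(C(t)-C_Y(t))|+2\sqrt r\,\|C(t)-C_Y(t)\|_F\lesssim e^{-b}\max\{t,t_0\}^{-1/p}.$$

Taking the $L^p(0,T)$ norm completes the proof. ∎

From now on the dimension $r$ is fixed and large, and $\lesssim$ hides a power of $r$. Define

$$\omega=\pi\sqrt{\frac{\alpha r}d},\qquad R_r=r^{1/4}\sqrt{\log r},\qquad\kappa=\frac{1+\mu}{\sqrt{1+\mu^2/\theta}}=\begin{cases}\sqrt{1+\theta},&\theta\le1,\\[2pt] 2/\sqrt{1+1/\theta},&\theta\ge1.\end{cases}$$

By (4), the admissible pairs with $D(a,b)=r$ form the elliptic arc

$$a_g=\sqrt{\omega^2-g^2/\theta},\qquad b_g=a_g+g,\qquad0\le g\le g_*:=\frac{\mu\kappa\omega}{1+\mu}.\tag{13}$$

Along the arc, $a_g$ decreases from $\omega$ to $\kappa\omega/(1+\mu)$, while $b_g$ increases from $\omega$ to $\kappa\omega$.

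**Theorem 3.** *The following statements hold uniformly in $g\in[0,g_*]$ and in the $r$-dimensional subspace $\mathcal V$.*

1. *There is a ROM of dimension $r$ with $e_S\lesssim e^{-a_g}$ and $e_C\lesssim e^{-b_g}$.*
2. *If $e_S(\mathcal V)\lesssim e^{-a_g}$, then $e_C(\mathcal V)\ge e^{-b_g-cR_r}$. If $e_C(\mathcal V)\lesssim e^{-b_g}$, then $e_S(\mathcal V)\ge e^{-a_g-cR_r}$.*
3. *We always have $e_S(\mathcal V)\gtrsim e^{-\omega}$ and $e_C(\mathcal V)\gtrsim e^{-\kappa\omega}$.*

*Proof.* The function $D$ is homogeneous of degree two. Multiplying $(a_g,b_g)$ by $1-Jr^{-1/2}\log r$, with a large constant $J$, makes the dimension in Theorem 2 at most $r$. This costs a power of $r$ in the errors. Padding with zero components proves the first statement.

For an admissible pair and $u>0$,

$$D(a,b+u)\ge D(a,b)+u^2/c,\qquad D(a+u,b)\ge D(a,b)+u^2/c .$$

In the first case, the profile grows by at least $u/2$ on $[0,u/(2\beta)]$. In the second, it gains a triangle of area $u^2/(2\alpha)$ beyond $\tau=a/\alpha$. If the second statement failed, Theorem 1 would be contradicted by taking for $u$ a large multiple of $R_r$.

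Both errors are bounded by a constant for every subspace. The third statement therefore follows from Theorem 1, since $D(a,0)=r(a/\omega)^2$ and $D(0,b)=r(b/(\kappa\omega))^2$. ∎

For $g=0$, the second statement says that a subspace with optimal mean-square error has no better exponent for the covariance. The next result shows that the errors of any subspace are attained by a ROM on that subspace, up to a power of $r$.

**Proposition 2.** *On every $r$-dimensional subspace $\mathcal V$ there is a ROM with $e_S(Y)\lesssim e_S(\mathcal V)$ and $e_C(Y)\lesssim e_C(\mathcal V)$.*

*Proof.* Let $a$ and $b$ be the positive parts of $-\log e_S(\mathcal V)$ and $-\log e_C(\mathcal V)$. They are $O(\sqrt r)$ by Theorem 3, and $D(a,b)\le r+O(\sqrt r\log r)$ by Theorem 1. The scaling argument above gives a ROM $Y$ of dimension $r$, on some subspace, with errors $\lesssim e^{-a}$ and $\lesssim e^{-b}$. Each error of $PY$ is at most the sum of the corresponding errors of $\mathcal V$ and $Y$. As in Step 2, an arbitrarily small perturbation of $PY$ has the form (2) on $\mathcal V$. ∎

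**Remark 1.** At a single time, the familiar doubling of the rate is available. Indeed, (12) gives

$$\sum_{k>r}\sigma_k(C(T))\le\sum_{k>r}\sigma_k(C(\infty))\lesssim e^{-2\omega}.\tag{14}$$

The drop from $2$ to $\kappa$ is thus the cost of using one subspace for all times. By (14), the dominant eigenspace of the stationary Gramian has $e_S\lesssim e^{-\omega}$, so its covariance error is at least $e^{-\omega-cR_r}$.

**Remark 2.** For a ROM (2), the supremum of $|\mathbb E\phi(X(t))-\mathbb E\phi(Y(t))|$ over $C^2$ functionals with $\|D^2\phi\|\le1$ equals $\frac12\|C(t)-C_Y(t)\|_1$. Gaussian interpolation gives the upper bound, and a quadratic functional attains it. Since Theorem 2 holds in the trace norm, the optimal rate of this weak error in $L^p(0,T)$ is also $e^{-\kappa\omega}$, up to powers of $r$.

## 5 Closeness of the snapshot bases to the optimum

Let $p=2$. Let $X_1,\dots,X_L$ be independent copies of $X$, with empirical mean $E^L$ and unbiased empirical covariance $C^L$. The continuous-time versions of $\mathbb X\mathbb X^T$ and $F^L(F^L)^T$ are

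$$Z_X^L=\frac1L\sum_{j=1}^L\int_0^TX_jX_j^T\,\mathrm dt,\qquad Z_F^L=\int_0^T\big(E^L(E^L)^T+(C^L)^2\big)\,\mathrm dt .$$

Their $r$ leading eigenvectors span the state snapshot subspace $\mathcal V_r^X$ and the moment snapshot subspace $\mathcal V_r^F$. With $Z_X=\int_0^TC\,\mathrm dt$ and $Z_F=\int_0^TC^2\,\mathrm dt$, every subspace satisfies

$$e_S(\mathcal V)^2=\operatorname{tr}QZ_X,\qquad\operatorname{tr}QZ_F\le e_C(\mathcal V)^2\le2\operatorname{tr}QZ_F\le c\,e_S(\mathcal V)^2.\tag{15}$$

Put $\eta=e^{-4\omega}$ and $\Gamma=C(T)+\eta I$. By (14), for each fixed $J$ the eigenvalues of $C(T)$ beyond the first $O(r)$ have sum at most $e^{-J\sqrt r}$. Consequently,

$$\operatorname{tr}\Gamma^{-1}C(T)=O(r),\qquad\sum_k\log\big(1+e^{J\sqrt r}\sigma_k(C(T))\big)=O(r^{3/2}),\tag{16}$$

and, whenever $0\preceq Z\preceq cC(T)$,

$$\operatorname{tr}QZ\lesssim\|QZQ\|+\eta .\tag{17}$$

We also use an elementary concentration bound. Let $\Xi$ be $YY^T$ for a centred Gaussian vector, or $\int YY^T\mathrm dt$ for a centred Gaussian process. Let $\bar\Xi$ be the average of $\ell$ independent copies, and let $\Gamma_0\succeq\eta I$. Since $\mathbb E\|\cdot\|^4\le3(\mathbb E\|\cdot\|^2)^2$ for centred Gaussian vectors in a Hilbert space,

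$$\mathbb E\big\|\Gamma_0^{-1/2}(\bar\Xi-\mathbb E\Xi)\Gamma_0^{-1/2}\big\|_F^2\le\frac3\ell\big(\operatorname{tr}\Gamma_0^{-1}\mathbb E\Xi\big)^2.\tag{18}$$

The next proposition shows that the sampling noise in $C^L$ acts like additional state snapshots of weight $L^{-1/2}$.

**Proposition 3.** *Let $L\ge r^3$. With probability at least $1-cr^{-1/2}$,*

$$Z_X\preceq2Z_X^L+\eta I\qquad\text{and}\qquad Z_F+L^{-1}C(T)\preceq r^c(Z_F^L+\eta I).$$

*The constants do not depend on $L$.*

*Proof.* Take $\Gamma_0=Z_X+\eta I$ in (18). Since $Z_X\preceq TC(T)$, the right-hand side is $O(r^2/L)$. Chebyshev's inequality gives $Z_X^L\succeq Z_X-\Gamma_0/2$ with probability $1-O(1/r)$, which is the first claim.

Put $\ell=L-1$. An orthogonal transformation of the samples gives $C^L=\ell^{-1}\sum_{j=1}^\ell\tilde X_j\tilde X_j^T$, with independent copies $\tilde X_j$ of $X$. Hence

$$\mathbb E(C^L-C)^2=\ell^{-1}\big(C^2+(\operatorname{tr}C)\,C\big).\tag{19}$$

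By (16) and Markov's inequality, $\operatorname{tr}\big(\Gamma^{-1}\int_0^T(C^L-C)^2\big)\le r^2/L$ with probability $1-O(1/r)$. On this event, $Z_F\preceq2Z_F^L+2r^2L^{-1}\Gamma$. It remains to prove

$$L^{-1}\Gamma\preceq r^c(Z_F^L+\eta I).\tag{20}$$

This is trivial for $L>1/\eta$, so assume $L\le1/\eta$.

*Step 1: a short time interval.* Lemma 3 with $n=\lceil4\omega\rceil$ gives $|G(t)^Tv|^2\le cr^4\,v^T\Gamma v$ for all $v$ and $t\in[T/2,T]$. Therefore

$$C(t)\succeq C(T)-\Gamma/4\qquad\text{for }T-r^{-5}\le t\le T.\tag{21}$$

Let $m=r^2$ and $h=r^{-7}$. Fix a shift $s\in(0,h]$, and put $t_i=T-r^{-5}+(i-1)h+s$ for $0\le i\le m$. Fix an eigenvector $\varphi=\varphi_k$ with $m_k\ne0$, and define

$$\zeta_i=C^L(t_i)\varphi,\qquad S_i=\sum_{l=1}^i\zeta_l\zeta_l^T .$$

For $i\ge1$, write $\tilde X_j(t_i)=Y_j+N_j$ with $Y_j=e^{hA}\tilde X_j(t_{i-1})$. The $N_j$ are independent centred Gaussian vectors with covariance $C(h)$, independent of the past up to $t_{i-1}$.

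Let $\Sigma_i=\ell^{-1}\sum_jY_jY_j^T$, so that $\mathbb E\Sigma_i=C(t_i)-C(h)$. By (16) and (18), the event

$$\mathcal G_i=\{-\Gamma/4\preceq\Sigma_i-\mathbb E\Sigma_i\preceq\Gamma/4\}$$

has probability $1-O(1/r)$. On $\mathcal G_i$, (21) gives

$$\Sigma_i+C(h)\succeq\Gamma/2-\eta I,\qquad\varphi^T\Sigma_i\varphi\le c.\tag{22}$$

*Step 2: a conditional lower bound.* Condition on the past up to $t_{i-1}$, and suppose that $\mathcal G_i$ holds. Let $v$ be determined by this past and satisfy $4\eta\|v\|^2<v^T\Gamma v$. Write

$$y_j=v^TY_j,\qquad z_j=\varphi^TY_j,\qquad U=\varphi^TN_1,\qquad V=v^TN_1 .$$

Let $\bar y,\bar z$ be the root mean squares of the $y_j,z_j$, and let $s_U,s_V$ be the standard deviations of $U,V$. Since odd Gaussian moments vanish, $\xi=v^T\zeta_i$ satisfies

$$w^2:=\ell\operatorname{Var}\xi=\frac1\ell\sum_j\mathbb E(y_jU+z_jV)^2+\operatorname{Var}(UV).$$

Now $\operatorname{Var}(UV)\ge s_U^2s_V^2$ gives $s_Us_V\le w$, and the triangle inequality gives $\bar ys_U\le w+\bar zs_V$. As $s_U^2\ge h/c$ and $\bar z\le c$, we obtain $\bar y^2+s_V^2\le cw^2/h^2$. On the other hand, (22) gives $\bar y^2+s_V^2\ge v^T\Gamma v/4$. Thus

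$$\mathbb E\xi^2\ge4\epsilon\,v^T\Gamma v,\qquad\epsilon:=h^2/(c\ell).$$

The variable $\xi$ is a Gaussian polynomial of degree at most two, so $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$ by hypercontractivity [17, Chapter 5]. The Paley–Zygmund inequality shows that, conditionally,

$$\mathbb P\big(\xi^2\ge2\epsilon\,v^T\Gamma v\big)\ge1/324.\tag{23}$$

*Step 3: all directions at once.* Let $\mathcal B_i$ be the event that $S_i\succeq\epsilon(\Gamma-4\eta I)$ fails. These events decrease with $i$. On $\mathcal B_{i-1}$, choose the first $v$ in a fixed countable dense set with

$$v^TS_{i-1}v<\epsilon\,(v^T\Gamma v-4\eta\|v\|^2).$$

If $\mathcal G_i$ also holds, then (23) gives $(v^T\zeta_i)^2\ge v^T(\epsilon\Gamma+S_{i-1})v$ with conditional probability at least $1/324$. By the Cauchy–Schwarz inequality, this implies $\zeta_i^T(\epsilon\Gamma+S_{i-1})^{-1}\zeta_i\ge1$.

The increments of $\Psi_i=\log\det(I+\epsilon^{-1}\Gamma^{-1/2}S_i\Gamma^{-1/2})$ are $\log\big(1+\zeta_i^T(\epsilon\Gamma+S_{i-1})^{-1}\zeta_i\big)$. Hence

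$$\mathbb E\Psi_m\ge\frac{\log2}{324}\,m\,\big(\mathbb P(\mathcal B_m)-c/r\big).$$

Conversely, $\mathbb E(v^T\zeta_i)^2\le3\,(\varphi^TC(T)\varphi)(v^TC(T)v)$ for deterministic $v$, so $\mathbb ES_m\preceq cmC(T)$. Also $m/(\epsilon\eta)\le e^{c\sqrt r}$. Concavity of $\log\det$ and (16) give $\mathbb E\Psi_m\le cr^{3/2}$. Therefore $\mathbb P(\mathcal B_m)\le cr^{-1/2}$.

This holds for every shift $s$. By Fubini's theorem and Markov's inequality, with probability $1-O(r^{-1/2})$ the shifts for which $\mathcal B_m$ does not occur have measure at least $h/2$. Since $(C^L)^2\succeq C^L\varphi\varphi^TC^L$, we then have

$$Z_F^L\succeq\int_0^hS_m\,\mathrm ds\succeq\frac{h\epsilon}2(\Gamma-4\eta I).$$

This proves (20). ∎

Both bases can now be placed on the arc (13).

**Theorem 4.** *Let $p=2$, $L\ge r^3$ and $g=\min\{\frac12\log L,\ g_*\}$. With probability at least $1-cr^{-1/2}$,*

$$e_S(\mathcal V_r^X)=e^{-\omega+O(\log r)},\qquad e_C(\mathcal V_r^X)=e^{-\omega+O(R_r)},$$

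$$e_S(\mathcal V_r^F)=e^{-a_g+O(R_r)},\qquad e_C(\mathcal V_r^F)=e^{-b_g+O(R_r)}.$$

*All four upper bounds hold with the remainder $O(\log r)$. The constants do not depend on $L$.*

*Proof.* By Theorem 3, it suffices to prove the upper bounds.

For the state snapshots, let $Q_*$ belong to a subspace from the first part of Theorem 3 with parameter $0$. Then $\mathbb E\operatorname{tr}Q_*Z_X^L\lesssim e^{-2\omega}$. If $Q$ belongs to $\mathcal V_r^X$, then with probability at least $1-1/r$,

$$\|QZ_X^LQ\|=\sigma_{r+1}(Z_X^L)\le\operatorname{tr}Q_*Z_X^L\lesssim e^{-2\omega}.$$

Proposition 3, (17) and (15) show that both errors of $\mathcal V_r^X$ are $\lesssim e^{-\omega}$.

For the moment snapshots, choose $Q_*$ with parameter $g$. By (19), $\mathbb E[E^L(E^L)^T]=C/L$ and $L^{-1}\le e^{-2g}$,

$$\mathbb E\operatorname{tr}Q_*Z_F^L\le c\big(\operatorname{tr}Q_*Z_F+L^{-1}\operatorname{tr}Q_*Z_X\big)\lesssim e^{-2b_g}.$$

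Since $\eta\le e^{-2b_g}$, the same argument gives

$$e_C(\mathcal V_r^F)^2+L^{-1}e_S(\mathcal V_r^F)^2\lesssim e^{-2b_g}.$$

This is the required bound on $e_C$. If $g=\frac12\log L$, it also gives $e_S\lesssim e^{-a_g}$. If $g=g_*$, then $a_g=b_g/(1+\mu)$, and the bound on $e_S$ follows from Lemma 2. ∎

Since $b_g\le\omega+\frac12\log L$, the moment snapshots improve the covariance error by a factor of at most $\sqrt L\,e^{O(R_r)}$. For polynomially many samples, the two bases therefore have the same leading exponents. The moment snapshots reach the optimal exponent $\kappa\omega$ to leading order exactly when $\log L\ge(2-o(1))g_*$. With that many samples, the state snapshots need asymptotically $\kappa^2$ times as many vectors for the same covariance error.

**Remark 3.** The proof uses the eigenvectors of $Z^L\in\{Z_X^L,Z_F^L\}$ only through the bound $\|QZ^LQ\|\le\sigma_{r+1}(Z^L)+2\eta$. This bound survives a perturbation of $Z^L$ of norm at most $\eta$. Suppose that the finite matrices of [1] are formed from exact samples of the first $n$ modes at $s+1$ equidistant times. Their scaled Gram matrices converge in probability to $Z_X^L$ and $Z_F^L$ as $n,s\to\infty$. Theorem 4 thus holds for them once $n$ and $s$ are large enough, depending on $r$ and $L$.

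## 6 Examples

**1d Heat equation.** With zero control, the first example of [1] is

$$\partial_ty=0.1\,\partial_x^2y+\sigma_1(x)\dot W_1+\sigma_2(x)\dot W_2,\qquad x\in(0,1),$$

with zero initial and Dirichlet data. The noise profiles are $\sigma_1(x)=0.1e^{-10(x-1/2)^2}$ and $\sigma_2(x)=0.1\sin(2\pi x)$. Here $\lambda_k=0.1\pi^2k^2$ and $\varphi_k=\sqrt2\sin(k\pi x)$.

The coefficients of $\sigma_1$ vanish for even $k$. For odd $k$, integration by parts gives

$$m_k=\frac{2\sqrt2\,\sigma_1(0)}{\pi k}+O(k^{-3}),\qquad\sigma_1(0)\ne0 .$$

For $\lambda^{3/4}\le w\le\lambda$, the number of odd $k$ with $\lambda_k\in[\lambda,\lambda+w]$ is of order $w\lambda^{-1/2}$. The first noise source therefore satisfies Assumption A with $d=1$ and $\alpha=\frac34$.

The second source drives only the mode $\varphi_2$, so $C=C_1+C_2$ with $C_1C_2=0$. Both $\operatorname{tr}QC$ and $\|QC\|_F^2$ split into two non-negative parts, and Theorem 1 holds with $d=1$. Theorem 2 holds after appending the scalar equation for $\varphi_2$. Lemma 2 holds because $\|Q\varphi_2\|\le c\,e_C(\mathcal V)$. Proposition 3 uses Assumption A only through upper bounds. Hence Theorems 3 and 4 apply to the full example with $d=1$.

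For $p=2$ we obtain $\theta=\frac43$, $\omega=\frac\pi2\sqrt{3r}$ and $\kappa=4/\sqrt7$, which gives the table in the introduction. With enough samples, the state snapshots need asymptotically $16/7$ times as many vectors for a given covariance error. The moment snapshots then need $7/4$ times as many for a given mean-square error.

**Heat equation with a point source.** For a single noise source at $x=\frac12$, we have $m_k=\sqrt2\sin(k\pi/2)$ and $\alpha=\frac14$. Then $\kappa=\sqrt3$ for $p=2$, so the dimension ratio for the covariance error is $3$. For the error uniformly in time, $\kappa=\sqrt2$. The latter value holds for every $\alpha\le\frac12$.

**General power laws.** Every $\alpha>0$ is realised by $\lambda_k=k^2$ and $m_k=k^{1/2-2\alpha}$. For $p=2$, the order $\kappa$ tends to $2$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$. Every dimension ratio in $(1,4)$ therefore occurs.

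## 7 Conclusion and further research

For uncontrolled self-adjoint parabolic SDEs satisfying Assumption A, the reduced dimension needed for given mean-square and covariance errors was determined to leading order. Approximation in distribution improves the optimal exponent by exactly the factor $\kappa<2$, and a ROM with constant coefficients attains it. No ROM on the state snapshot basis improves the exponent at all. The moment snapshot basis attains the full improvement, at the price of root-exponentially many samples and a worse mean-square rate.

Several questions remain. First, Proposition 2 provides good coefficients on each basis, but it was not shown that Galerkin projection or OpInf finds them. Second, Theorem 1 applies however the subspace is trained, whereas Theorem 4 concerns snapshots without control. With a control, the mean competes for basis vectors. Finally, the results are asymptotic in $r$. They do not contradict the close agreement of the two bases observed in [1] for $r\le10$, where the mean dominates the data.

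## A Three auxiliary lemmas

The following estimates use standard arguments, which are included for completeness.

**Lemma 3.** *Let $F$ be holomorphic on $\operatorname{Re}z>0$ with values in a Banach space. Let $t>0$, and suppose that $\|F\|\le B_0$ on the disc $|z-3t/4|\le t/2$. Then, for every integer $n\ge1$,*

$$\max_{[t/2,t]}\big(\|F\|+t\|F'\|\big)\le cn^4\Big(\frac1t\int_{t/2}^t\|F(s)\|\,\mathrm ds+2^{-n}B_0\Big).$$

*Proof.* By scaling and duality, assume that $t=1$ and that $F$ is scalar. Let $f$ be its Taylor polynomial of degree $n$ at $3/4$. Cauchy's estimates give $|F-f|\le2^{-n}B_0$ and $|F'-f'|\le4(n+2)2^{-n}B_0$ on $[\frac12,1]$. Markov's polynomial inequality on this interval reads $\max|f'|\le4n^2\max|f|$. Hence $|f|\ge\frac12\max|f|$ on a subinterval of length $1/(8n^2)$, so $\max|f|\le16n^2\int|f|$. Combining these bounds proves the claim. ∎

**Lemma 4.** *Let $\Lambda$ be large. Let $x:\mathbb R\to[0,\infty)$ be non-increasing and $\beta$-Lipschitz, with $x(0)\le\Lambda$ and $x(\Lambda/\alpha)=0$. There are finitely many distinct nodes $\tau_j\ge-\log\Lambda$ with $x(\tau_j)>0$ and the following properties.*

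1. *For $s\ge-\log\Lambda$, the number of nodes in $[s,\infty)$ is $\frac2{\pi^2}\int_s^\infty x+O(1)$.*
2. *For $\tau\ge0$, we have $\prod_j\tanh(|\tau-\tau_j|/2)\le\Lambda^ce^{-x(\tau)}$.*
3. *For every $j$, we have $\prod_{i\ne j}\tanh(|\tau_j-\tau_i|/2)\ge\Lambda^{-c}e^{-x(\tau_j)}$.*

*Proof.* Let $\varrho=\frac2{\pi^2}x\,\mathbf 1_{[-\log\Lambda,\infty)}$, so that $\varrho\le c\Lambda$. Take as nodes the points at which $\int_{-\infty}^\tau\varrho$ is an integer strictly between $0$ and $\int\varrho$. The number of nodes in any interval $I$ differs from $\int_I\varrho$ by at most $2$, which proves the first statement. Distinct nodes are at least $1/(c\Lambda)$ apart.

The kernel

$$K(y)=-\log\tanh(|y|/2)=2\sum_{l\text{ odd}}e^{-l|y|}/l$$

has integral $\pi^2/2$ and decays exponentially. Its level set $\{K>u\}$ is the interval $(-K(u),K(u))$. Put $K_0=\min\{K,2\log\Lambda\}$, so that $\int(K-K_0)=O(\Lambda^{-2})$. Integrating the counting estimate over the level sets gives

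$$\sum_jK_0(\tau-\tau_j)=(K*\varrho)(\tau)+O(\log\Lambda).$$

The Lipschitz property gives $K*\varrho\le x+O(1)$ everywhere. It also gives $K*\varrho\ge x-O(1)$ on $[0,\infty)$, because the part of $x$ removed below $-\log\Lambda$ contributes $O(1)$ there. The second statement follows from $K\ge K_0$. The third follows because the spacing ensures $K(\tau_j-\tau_i)=K_0(\tau_j-\tau_i)$ for $i\ne j$. ∎

**Lemma 5.** *Let $B$ be a product of at most $N$ factors $(z-z_j)/(z+z_j)$ with $z_j>0$, where $N\geq1$. On the closed right half-plane and on the rays $z_\pm(\rho)=\rho e^{\pm i(\pi/2+1/(2N))}$, we have $|B(z)|\le2$ and $|z+\lambda|\ge(|z|+\lambda)/2$ for all $\lambda>0$. If $f$ has a strictly proper rational Laplace transform $\hat f$ with poles in $(-\infty,0)$, then*

$$|f(t)|\le\int_0^\infty e^{-t\rho/(4N)}\max_\pm|\hat f(z_\pm(\rho))|\,\mathrm d\rho,\qquad t>0 .$$

*Proof.* Put $\delta=1/(2N)$. On the stated sets, $\operatorname{Re}z\ge-\delta|z|$. Hence

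$$|z+\lambda|^2\ge(1-\delta)(|z|^2+\lambda^2),\qquad|z-\lambda|^2\le(1+\delta)(|z|^2+\lambda^2).$$

This gives the bound on $|z+\lambda|$, as well as $|B|\le\big(\frac{1+\delta}{1-\delta}\big)^{N/2}\le2$. For the last statement, move the contour of the Laplace inversion formula to the two rays and use $\sin\delta\ge1/(4N)$. ∎

## References

[1] M. A. Freitag, J. M. Nicolaus and M. Redmann. Learning stochastic reduced models from data: a nonintrusive approach. arXiv preprint, July 2024.

[2] K. Kunisch and S. Volkwein. Galerkin proper orthogonal decomposition methods for parabolic problems. *Numer. Math.* 90, 2001.

[3] B. Peherstorfer and K. Willcox. Data-driven operator inference for nonintrusive projection-based model reduction. *Comput. Methods Appl. Mech. Engrg.* 306, 2016.

[4] D. Conus, A. Jentzen and R. Kurniawan. Weak convergence rates of spectral Galerkin approximations for SPDEs with nonlinear diffusion coefficients. arXiv:1408.1108.

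[5] H. Widom. Hankel matrices. *Trans. Amer. Math. Soc.* 121, 1966.

[6] L. Grubišić and D. Kressner. On the eigenvalue decay of solutions to operator Lyapunov equations. *Systems Control Lett.* 73, 2014.

[7] M. R. Opmeer. Decay of singular values of the Gramians of infinite-dimensional systems. *Proc. European Control Conference*, 2015.

[8] M. Lazar and E. Zuazua. Eigenvalue bounds for the Gramian operator of the heat equation. *Automatica*, 2024.

[9] T. Stillfjord. Singular value decay of operator-valued differential Lyapunov and Riccati equations. arXiv:1804.02197.

[10] M. Behr, P. Benner and J. Heiland. Solution formulas for differential Sylvester and Lyapunov equations. *Calcolo* 56, 2019.

[11] H. Wang, A. Banerjee and D. Boley. Common component analysis for multiple covariance matrices. *Proc. ACM SIGKDD*, 2011.

[12] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

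[13] L. N. Trefethen, Y. Nakatsukasa and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147, 2021.

[14] H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Rational Mech. Anal.* 43, 1971.

[15] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *Proc. COLT*, 2018.

[16] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* 24, 2011.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
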